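\documentclass[letterpaper,10pt,conference]{ieeeconf}

\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{braket}
\usepackage{dsfont}
\let\labelindent\relax
\usepackage[shortlabels]{enumitem}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\C}{\mathbb{C}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\iu}{\mathrm{i}\mkern1mu}
\newcommand{\id}{{\mathds1}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\ad}{{\rm ad}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\cR}{\mathcal R}
\newcommand{\cF}{\mathcal F}
\newcommand{\cG}{\mathcal G}
\newcommand{\cB}{\mathcal B}
\newcommand{\ketbra}[1]{\ket{#1}\!\bra{#1}}
\newcommand{\ketbrax}[2]{\ket{#1}\!\bra{#2}}
\renewcommand{\epsilon}{\varepsilon}

\title{\LARGE \bf Time-Optimal Cooling of Many-Body Quantum Systems\\
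with Local Dissipation and Fast Unitary Control}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle
\thispagestyle{empty}

\begin{abstract}
We ask how quickly $N$ sites with local Lindblad dissipation can be cooled from the maximally mixed state to a nearly pure state by a Hamiltonian of unrestricted strength and range.
If each Lindblad term acts on boundedly many sites and the dissipation per site is bounded, we prove that the entropy decays at most exponentially, at an explicit rate independent of $N$, and that cooling takes a time at least of order $\log N$.
For $N$ copies of any coolable system, the optimal time to reach a fixed fidelity is $(1+o(1))\log N/\kappa_\infty$, where $\kappa_\infty$ is a regularized entropy decay rate.
We evaluate $\kappa_\infty$ for all coolable qubits and for $\mathrm V$-systems.
For finite-range Lindblad terms on a cubic lattice of any dimension, we show that the order $\log N$ is attained whenever the dissipation feeds a dark state uniformly throughout the lattice.
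\end{abstract}

\section{INTRODUCTION}

Initializing a quantum computer or simulator means cooling many sites at once, each of which dissipates locally.
Exact time-optimal solutions for Markovian systems with fast unitary control are known mainly for a few levels, for instance for the Bloch equations~\cite{Lapert10} and the $\Lambda$-system~\cite{Sklarz04}.
Using the reduced control system of~\cite{MEDS23}, Malvetti~\cite{Malvetti24} solved rank one qubit systems and the $\mathrm V$-system on a qutrit.
Here we study the same control problem for $N$ sites.
The reduced state space then has exponential dimension, and the controls can move entropy between distant sites in no time.

Our main tool is a quantitative third law of thermodynamics.
If the Lindblad terms are local and bounded, then for every Hamiltonian the von Neumann entropy satisfies
\begin{equation}\label{eq:intro}
S(\rho(t))\geq e^{-gt}S(\rho(0)).
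\end{equation}
The constant $g$ is read off from the numerical ranges of the Lindblad terms and does not grow with $N$.
Starting from~\eqref{eq:intro} we show that cooling the maximally mixed state to a fixed fidelity takes a time at least of order $\log N$.
We then give protocols which match the lower bound.
They do so with the exact leading constant for copies of any coolable system, and up to a constant factor for uniformly coolable lattice systems.
For independent qubits no global control improves on a constant single-site Hamiltonian by more than $O(\log\log N)$.
For qutrit $\mathrm V$-systems with unequal rates, global control beats every site-by-site protocol by a constant factor.

General speed limits for open systems are given in~\cite{ULK14,VS24,LAMA26}.
They do not yield a cooling time which grows with $N$, and the difficulty of capturing the dependence on system size is noted in~\cite{LAMA26}.
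Lieb--Robinson bounds give no lower bound here, because the Hamiltonian is not local.
The maximal entropy decrease of a channel is additive~\cite{NG15}, but the resulting bound $-\dot S\leq CN$ still permits cooling in constant time.
The closest precursors of~\eqref{eq:intro} known to us concern special noise: bosonic loss, where it follows from the entropy power inequality~\cite{KS14}, and noise which replaces a site by a fixed state, where it follows by the method of~\cite{ABIN96}.
Without control, independent copies are known to relax abruptly at a time proportional to $\log N$~\cite{KRW12}.
The use of entanglement to accelerate local qubit reset is studied in~\cite{RMGGC26}.
Our protocols alternate compression and relaxation, an idea which comes from algorithmic cooling~\cite{Boykin02,BGH13}.

\subsection*{Outline}

Sec.~\ref{sec:prelim} fixes the model.
Sec.~\ref{sec:entropy} proves~\eqref{eq:intro}, and Sec.~\ref{sec:lower} turns it into lower bounds on the cooling time.
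Sec.~\ref{sec:major} explains how majorization is used to build protocols.
These are constructed for independent sites in Sec.~\ref{sec:iid} and for lattices in Sec.~\ref{sec:lattice}.

\section{PRELIMINARIES}\label{sec:prelim}

The Hilbert space is $(\C^d)^{\otimes N}$ with $d\geq2$.
The eigenvalues of a state are $\lambda_1\geq\lambda_2\geq\cdots$, logarithms are natural, and $\|\cdot\|$ is the operator norm.
The trace distance is $\frac12\|\cdot\|_1$.
The letters $c,C$ denote positive constants which never depend on $N$ and may change between occurrences.
Standard properties of the entropy are used as in~\cite{NC00}.

\subsection{Full control system}

Let $-\Gamma_V(\rho)=V\rho V^*-\frac12(V^*V\rho+\rho V^*V)$ and $L=\sum_k\Gamma_{V_k}$, a finite sum.
We consider
\begin{equation}\label{eq:full}\tag{\sf F}
\dot\rho(t)=-(\iu\,\ad_{H(t)}+L)(\rho(t)),
\end{equation}
where $H(t)$ is any locally integrable Hermitian matrix function.
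One may instead use a drift Hamiltonian and unbounded controls which generate $\mathfrak{su}(d^N)$.
By the Equivalence Theorem~\cite[Thm.~2.4]{MEDS23} this does not change the closure of the set of spectra reachable at a given time.

For $\epsilon\in(0,1)$ the \emph{cooling time} $T(\epsilon)$ is the infimum of all $t$ such that $\lambda_1(\rho(t))\geq1-\epsilon$ for some solution with $\rho(0)=\id/d^N$.
This initial state is the worst case, since it is a mixture of unitary conjugates of any other state and $\lambda_1$ is convex.

\subsection{Locality}

Each $V_k$ acts on a non-empty set of sites $A_k$, its \emph{support}.
We assume that
$$
|A_k|\leq r,\qquad \textstyle\sum_{k:\,x\in A_k}\|V_k\|^2\leq b
$$
for all terms $k$ and all sites $x$.
In particular $\sum_k\|V_k\|^2\leq bN$.
No geometry is assumed before Sec.~\ref{sec:lattice}.

The \emph{width} $w(V)$ is the width of the narrowest strip containing the numerical range of $V$.
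Thus $w(V)\leq1$ if and only if, after multiplying $V$ by a phase and adding a multiple of $\id$, we have $V=X+\iu Y$ with $X,Y$ Hermitian and $\|Y\|\leq\frac12$.
We set
\begin{equation}\label{eq:g}
g=\max_k\sum_{l:\,A_l\cap A_k\neq\emptyset}w(V_l)^2\;\leq\;4rb.
\end{equation}

\subsection{Cooling rates}

Let $\rho>0$, let $V_{ij}$ be the entries of $V$ in an eigenbasis of $\rho$, and let $f:(0,\infty)\to\R$.
We define
$$
\cR_f(V,\rho)=\sum_{i,j}|V_{ij}|^2\lambda_j\,f(\lambda_i/\lambda_j)
$$
and $\cR_f(\rho)=\sum_k\cR_f(V_k,\rho)$.
These are quasi-entropies~\cite{Petz86}, and $\sum_k|(V_k)_{ij}|^2$ is the rate matrix of the reduced control system in~\cite{Malvetti24}.

A solution of~\eqref{eq:full} with $\rho(0)>0$ stays positive definite.
Indeed $\rho(t)\geq G(t)\rho(0)G(t)^*$, where $G$ is the invertible propagator of $-\iu H-\frac12\sum_kV_k^*V_k$.
Along such a solution $\frac{d}{dt}S(\rho)=-\cR_{\log}(\rho)$, whatever $H$ is.
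We therefore call
$$
\kappa(L)=\sup_{\rho>0}\frac{\cR_{\log}(\rho)}{S(\rho)}
$$
the \emph{entropy decay rate} of $L$.
Besides the logarithm we will use
$$
f_\theta(x)=x^\theta-1,\qquad \varphi_u(x)=\frac{x-1}{1-u+ux}
$$
with $\theta,u\in(0,1)$.

\begin{lemma}\label{lem:concave}
Let $f$ be $\log$, $f_\theta$ or $\varphi_u$.
Then $\cR_f(V,\rho)$ is concave in $\rho$.
It is unchanged if $\rho$ is conjugated by a unitary commuting with $V$, if $V$ is multiplied by a phase, or if a multiple of $\id$ is added to $V$.
\end{lemma}

\begin{proof}
The invariances follow from the definition and $f(1)=0$.
The map $\rho\mapsto\tr(\rho^\theta V\rho^{1-\theta}V^*)$ is concave by Lieb's theorem~\cite{Lieb73}.
This settles $f_\theta$ and $\log=\lim_{\theta\to0}f_\theta/\theta$.
Minimizing entry by entry in an eigenbasis shows that $(1-u)\cR_{\varphi_u}(V,\rho)$ equals
$$
\min_Z\,\tr\Big[\rho\Big(\frac{ZZ^*}{1-u}+\frac{(V-Z)^*(V-Z)}{u}-V^*V\Big)\Big],
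$$
which is a minimum of linear functions of $\rho$.
\end{proof}

\section{ENTROPY SPEED LIMIT}\label{sec:entropy}

Bounding each term separately by a multiple of $S(\rho)$ loses a factor of order $N$.
We instead charge each term to the entropy removed by a local measurement.
When these measurements are performed in turn, their total yield is at most $S(\rho)$.
The choice of measurement is suggested by the reading of $\Gamma_{X+\iu Y}$ as monitoring of $Y$ combined with feedback through $X$~\cite{WM93}.

In this section $f$ is either $\log$, with $c_f=1$, or $\varphi_u$, with $c_f=1/(2u)$.
For $0<\alpha<\beta$ and $z,z'\in\C$ the Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:cs}
\alpha|z|^2-\beta|z'|^2\leq\frac{|z-z'|^2}{1/\alpha-1/\beta}.
\end{equation}

\begin{lemma}\label{lem:one}
Let $V=X+\iu Y$ with $X,Y$ Hermitian and $\|Y\|\leq\frac12$, and let $Y=\sum_yyP_y$ be the spectral decomposition.
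For a state $\rho>0$ put $p_y=\tr(P_y\rho)$ and $\rho_y=P_y\rho P_y/p_y$.
Then
$$
\textstyle\cR_f(V,\rho)\leq c_f\big(S(\rho)-\sum_yp_yS(\rho_y)\big).
$$
\end{lemma}

\begin{proof}
For $\sigma>0$ with eigenvalues $s_i$ and Hermitian $W$ let
$$
Q_\sigma(W)=\sum_{i,j}|W_{ij}|^2\,\frac{\log s_i-\log s_j}{s_i-s_j},
$$
where the quotient is $1/s_i$ if $s_i=s_j$.
This is the Hessian of $\tr(\sigma\log\sigma)$.
It is jointly convex in $(\sigma,W)$~\cite{Lieb73} and jointly homogeneous of degree one, hence subadditive.

We first eliminate $X$.
For $\lambda_i>\lambda_j$ the entries $(i,j)$ and $(j,i)$ contribute
$\alpha|X_{ij}+\iu Y_{ij}|^2-\beta|X_{ij}-\iu Y_{ij}|^2$
to $\cR_f(V,\rho)$, where $\alpha=\lambda_jf(\lambda_i/\lambda_j)$ and $\beta=-\lambda_if(\lambda_j/\lambda_i)$ are positive.
One computes
$$
\lambda_i\lambda_j\Big(\frac1\alpha-\frac1\beta\Big)=
\begin{cases}
\frac{\lambda_i-\lambda_j}{\log\lambda_i-\log\lambda_j}&\text{if }f=\log,\\[1mm]
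u(\lambda_i+\lambda_j)&\text{if }f=\varphi_u.
\end{cases}
$$
The logarithmic mean is at most the arithmetic mean, so~\eqref{eq:cs} yields
\begin{equation}\label{eq:RQ}
\cR_f(V,\rho)\leq2c_f\,Q_\rho(W),\quad W=\sqrt\rho\,(Y-\tr(\rho Y))\sqrt\rho.
\end{equation}

Next let $\Delta_y=\sqrt\rho P_y\sqrt\rho-p_y\rho$ and $\sigma_y(s)=p_y\rho+s\Delta_y$.
Then $\tr\Delta_y=0$, $\sum_yy\Delta_y=W$ and $\sum_y\sigma_y(s)=\rho$.
For $0\leq s<1$ subadditivity and $y^2\leq\frac14$ give
\begin{equation}\label{eq:sub}
\textstyle Q_\rho(W)\leq\frac14\sum_yQ_{\sigma_y(s)}(\Delta_y).
\end{equation}
As in~\cite{GR22}, Taylor's formula expresses the relative entropy as
$$
S(\sigma_y(1)\,\|\,p_y\rho)=\int_0^1(1-s)\,Q_{\sigma_y(s)}(\Delta_y)\,ds.
$$
Since $\sigma_y(1)$ has the same spectrum as $p_y\rho_y$, the left-hand sides sum to $S(\rho)-\sum_yp_yS(\rho_y)$.
By~\eqref{eq:sub} the right-hand sides sum to at least $2Q_\rho(W)$.
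Together with~\eqref{eq:RQ} this proves the claim.
\end{proof}

\begin{lemma}\label{lem:family}
Let $W_1,\ldots,W_m$ be matrices of width at most $1$ with $[W_k,W_l]=[W_k,W_l^*]=0$ for $k\neq l$.
Then $\sum_k\cR_f(W_k,\rho)\leq c_fS(\rho)$ for every state $\rho>0$.
\end{lemma}

\begin{proof}
We use induction on $m$, for all dimensions at once, the case $m=0$ being trivial.
We may assume that $W_1=X+\iu Y$ is as in Lemma~\ref{lem:one}.
For $k\geq2$ the projections $P_y$ commute with $W_k$.
Hence $\sum_yp_y\rho_y$ is a mixture of conjugates of $\rho$ by unitaries commuting with $W_k$, and Lemma~\ref{lem:concave} gives
$$
\textstyle\cR_f(W_k,\rho)\leq\sum_yp_y\cR_f(W_k|_y,\rho_y).
$$
Here $W_k|_y$ is the restriction to the range of $P_y$, on which $\rho_y>0$.
The restrictions satisfy the hypotheses of the lemma.
So the terms with $k\geq2$ contribute at most $c_f\sum_yp_yS(\rho_y)$, and it remains to add Lemma~\ref{lem:one}.
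\end{proof}

Overlapping supports are handled by a weighted coloring.

\begin{lemma}\label{lem:color}
Let $F$ be a real function of a matrix with $F(sV)=s^2F(V)$ for $s>0$, and let $M\geq0$.
Suppose that $\sum_kF(W_k)\leq M$ whenever the $W_k$ have disjoint supports and width at most $1$.
Then $\sum_kF(V_k)\leq gM$.
\end{lemma}

\begin{proof}
If $w(V_k)=0$, scaling shows $F(V_k)\leq0$, so we discard these terms.
Choose successively sets $I_k\subseteq[0,g]$ of measure $w(V_k)^2$ such that $I_k$ is disjoint from each earlier $I_l$ with $A_l\cap A_k\neq\emptyset$.
This is possible by~\eqref{eq:g}.
Then
$\sum_kF(V_k)=\int_0^g\sum_{k:\,s\in I_k}F(V_k/w(V_k))\,ds\leq gM$.
\end{proof}

\begin{theorem}\label{thm:entropy}
For all states $\rho>0$ it holds that
\begin{equation}\label{eq:main}
\cR_{\log}(\rho)\leq gS(\rho),\qquad\cR_{\varphi_u}(\rho)\leq\frac g{2u}S(\rho).
\end{equation}
In particular $\kappa(L)\leq g$, and every solution of~\eqref{eq:full} satisfies $S(\rho(t))\geq e^{-gt}S(\rho(0))$.
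\end{theorem}

\begin{proof}
Lemmas~\ref{lem:family} and~\ref{lem:color} give~\eqref{eq:main}.
The last claim follows by integration if $\rho(0)>0$, and by continuity in $\rho(0)$ otherwise.
\end{proof}

\begin{remark}
The bound applies equally to the entropy per site.
A positive entropy density therefore cannot be removed in finite time, even as $N\to\infty$.
The constant is sharp.
For $V=\ketbrax01$ on every qubit we have $g=1$, and for diagonal product states with excited population $x$ the ratio $\cR_{\log}/S$ tends to $1$ as $x\to0$.
\end{remark}

\section{LOWER BOUNDS ON THE COOLING TIME}\label{sec:lower}

A state with $\lambda_1=1-\epsilon$ can have entropy of order $\epsilon N$.
Theorem~\ref{thm:entropy} alone thus gives no growth of $T(\epsilon)$ with $N$.
To control $\lambda_1$ we follow a Schatten norm with a time-dependent exponent, as in Gross's treatment of hypercontractivity~\cite{Gross75}.
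This requires passing from $\log$ to $f_\theta$ without loss in the leading constant.

\begin{lemma}\label{lem:scalar}
Let $K\geq1$, $u=1/(8K)$ and $0<\beta=8K\theta\leq1$.
Then for all $x>0$,
$$
\frac{f_\theta(x)}\theta\leq(1-\beta)\log x+\beta\varphi_u(x)+e^{-K/2}\Big(x+\frac1x\Big).
$$
\end{lemma}

\begin{proof}
Put $x=e^y$ and $h(y)=\varphi_u(e^y)-y$.
Since $\varphi_u$ decreases in $u$ we have $h(y)\geq\varphi_{1/8}(e^y)-y$.
The latter function vanishes at $0$ and has derivative $(x-1)(49-x)/(7+x)^2$.
Hence for $y\leq1$,
$$
h(y)\geq\tfrac25(e^y-1-y)\geq\tfrac25\,y^2/(2+|y|).
$$
For $1\leq y\leq K$ we have $x-1\geq\frac85y$ and $u\leq1/(8y)$, so that $\varphi_u(x)=(\frac1{x-1}+u)^{-1}\geq\frac43y$.
Altogether $h(y)\geq y^2/(8K)$ on $[-K,K]$.
On this interval $f_\theta(x)/\theta\leq y+\theta y^2\leq y+\beta h(y)$, as required.

For $y>K$ the first two terms on the right are non-negative, and $f_\theta(x)/\theta\leq ye^{y/8}\leq e^{y/2}\leq e^{-K/2}x$.
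For $y<-K$ the left side is negative, while $h(y)\geq0$ shows that the right side is at least $y+e^{|y|/2}\geq0$.
\end{proof}

\begin{proposition}\label{prop:renyi}
Let $\kappa>0$ satisfy $\kappa\geq\kappa(L)$.
There is $C=C(d,r,b,\kappa)$ such that for all $K\geq1$, $0<\theta\leq1/(8K^2)$ and all states $\pi>0$,
$$
\cR_{f_\theta}(\pi)\leq\theta(\kappa+32gK^2\theta)\,S(\pi)+CNe^{-K/(8r)}.
$$
\end{proposition}

\begin{proof}
Let $s=e^{-K/(4r)}$.
Let $U$ be a random product unitary which acts independently on each site as a uniformly random Weyl operator with probability $s$, and as $\id$ otherwise.
Put $\sigma=\mathbb E[U\pi U^*]$.
The Shannon entropy of $U$ is at most $CN\sqrt s$, hence
$$
S(\sigma)\leq S(\pi)+CN\sqrt s.
$$
With probability at least $1-rs$ the unitary $U$ commutes with $V_k$.
Moreover $|\cR_{f_\theta}(V,\cdot)|\leq\|V\|^2$, because $\lambda_i^\theta\lambda_j^{1-\theta}\leq\theta\lambda_i+(1-\theta)\lambda_j$.
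So Lemma~\ref{lem:concave} gives
$$
\cR_{f_\theta}(\pi)\leq\cR_{f_\theta}(\sigma)+2rsbN.
$$
For $A=A_k$ and $\tilde\sigma=\id_A\otimes\tr_A\sigma$ we have $(s/d)^r\tilde\sigma\leq\sigma\leq d^r\tilde\sigma$.
It follows that $V_k\sigma V_k^*\leq(d^2/s)^r\|V_k\|^2\sigma$, and so
\begin{align*}
\cR_{x+1/x}(V_k,\sigma)&=\tr(\sigma V_kV_k^*)+\|\sigma^{-1/2}V_k\sigma\|_2^2\\
&\leq2(d^2/s)^r\|V_k\|^2.
\end{align*}
Now apply Lemma~\ref{lem:scalar}, using $\cR_{\log}\leq\kappa S$ and the second inequality of~\eqref{eq:main}.
This gives
$$
\cR_{f_\theta}(\sigma)\leq\theta(\kappa+32gK^2\theta)S(\sigma)+CNe^{-K/4}.
$$
The claim follows by combining the estimates.
\end{proof}

\begin{theorem}\label{thm:fidelity}
Let $\kappa>0$ satisfy $\kappa\geq\kappa(L)$.
There is $c=c(d,r,b,\kappa)>0$ such that every solution of~\eqref{eq:full} with $\rho(0)=\id/d^N$ obeys
\begin{equation}\label{eq:fid}
\lambda_1(\rho(t))\leq\exp\Big(-\frac{cNe^{-\kappa t}}{(1+t)^2}\Big)\quad\text{for all }t\geq0.
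\end{equation}
Consequently, for $N\geq2$ and some $C=C(d,r,b,\kappa,\epsilon)$,
\begin{equation}\label{eq:Tlow}
\kappa\,T(\epsilon)\geq\log N-2\log\log N-C.
\end{equation}
\end{theorem}

\begin{proof}
Fix a final time $t_1$ and $K\geq1$.
Let $\theta$ solve
$$
\dot\theta=\theta(\kappa+32gK^2\theta),\qquad\theta(t_1)=1/(8K^2)
$$
on $[0,t_1]$.
The equation is linear in $1/\theta$.
Its solution is positive and increasing, and
$$
1/\theta(0)\leq8K^2(1+4g/\kappa)\,e^{\kappa t_1}.
$$
Put $p=1/(1-\theta)$ and $\pi=\rho^p/\tr\rho^p$.
Direct differentiation and Proposition~\ref{prop:renyi} give
$$
\tfrac d{dt}\log\|\rho\|_p=\cR_{f_\theta}(\pi)-\dot\theta\,S(\pi)\leq CNe^{-K/(8r)}.
$$
Since $\|\id/d^N\|_p=d^{-N\theta}$ and $\lambda_1\leq\|\rho\|_p$, we obtain
$$
\log\lambda_1(\rho(t_1))\leq-N\theta(0)\log d+CNt_1e^{-K/(8r)}.
$$
Take $K=K_0(1+t_1)$.
If $K_0$ is large in terms of $d,r,b,\kappa$, then for every $t_1$ the second term is at most half the modulus of the first.
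This proves~\eqref{eq:fid}.

If $\lambda_1(\rho(t))\geq1-\epsilon$, then~\eqref{eq:fid} gives $\kappa t\geq\log N-2\log(1+t)-C$.
Either $\kappa t\geq\log N$, or else $\log(1+t)\leq\log\log N+C$.
In both cases~\eqref{eq:Tlow} follows.
\end{proof}

With the explicit constant $g$ the bound can be made uniform in the accuracy.

\begin{corollary}\label{cor:eps}
Let $g>0$.
There is $C=C(d,r,b,g)$ such that for all $N\geq2$ and $0<\epsilon\leq\frac12$,
$$
g\,T(\epsilon)\geq\log(N/\epsilon)-2\log\log N-C.
$$
\end{corollary}

\begin{proof}
Let $\frac12<\lambda_1<1$ and let $\psi$ be the corresponding eigenvector.
Then $\dot\lambda_1=\sum_kF(V_k)$ with
$$
\textstyle F(V)=\sum_{j\geq2}\big(\lambda_j|V_{1j}|^2-\lambda_1|V_{j1}|^2\big).
$$
Consider matrices $W_k$ with disjoint supports and width at most $1$.
Without changing $F(W_k)$ we may assume that $\braket{\psi|W_k|\psi}=0$ and that the imaginary part $Y_k$ has spectrum in an interval of length $1$.
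Then $\|Y_k\psi\|\leq\frac12$, so $\|W_k^*\psi\|\leq\|W_k\psi\|+1$.
Put $v=\sum_k\|W_k\psi\|^2$.
For $W=\sum_kz_kW_k$ with $\sum_k|z_k|^2=1$ we get
\begin{align*}
\|W^*\psi\|^2&=\textstyle\|W\psi\|^2+\sum_k|z_k|^2\braket{\psi|[W_k,W_k^*]|\psi}\\
&\leq v+2\sqrt v+1.
\end{align*}
Hence $\sum_k|(W_k)_{1j}|^2\leq(1+\sqrt v)^2$ for each $j$, and by~\eqref{eq:cs}
$$
\sum_kF(W_k)\leq(1-\lambda_1)(1+\sqrt v)^2-\lambda_1v\leq\frac{\lambda_1(1-\lambda_1)}{2\lambda_1-1}.
$$
By Lemma~\ref{lem:color}, the quantity $\mu=\lambda_1(1-\lambda_1)$ satisfies $\dot\mu\geq-g\mu$ while $\lambda_1>\frac12$.
Going from $\lambda_1=\frac12$ to $\lambda_1\geq1-\epsilon$ therefore takes time at least $g^{-1}\log(1/(4\epsilon))$.
Now add~\eqref{eq:Tlow} for $T(\frac12)$ with $\kappa=g$.
\end{proof}

\section{MAJORIZATION AND PROTOCOLS}\label{sec:major}

A \emph{protocol} is a finite sequence of waiting periods with constant Hamiltonian and of instantaneous random unitaries.
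Suppose that a protocol of total duration $t$ takes $\id/d^N$ to a state with $\lambda_1>1-\epsilon$.
By convexity of $\lambda_1$, some fixed choice of the unitaries does so too.
Each unitary can be realized in~\eqref{eq:full} with arbitrarily small duration and error.
Hence $T(\epsilon)\leq t$.
This argument plays the role of the Majorization Theorem in~\cite{Malvetti24}.
Channels contract the trace distance, so the errors made in successive steps simply add.

We say that $\rho$ has \emph{size $z$ with error $\delta$} if $\tr(P\rho)\geq1-\delta$ for some projection $P$ of rank at most $e^z$.
If $E$ is Hermitian and $\tr e^{-E}\leq1$, its spectral projection for $(-\infty,z]$ has rank at most $e^z$.
Let $v(\omega)$ denote the variance of $-\log\omega$ in the state $\omega$, which is additive under tensor products.
By Chebyshev's inequality, $\omega$ has size $S(\omega)+\Delta$ with error $v(\omega)/\Delta^2$.

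\begin{lemma}\label{lem:load}
Let $\rho$ have size $z$ with error $\delta$, and let $S(\omega)\geq z+\Delta$ with $\Delta>0$.
Then some random unitary takes $\rho$ to within trace distance $\delta+v(\omega)/\Delta^2$ of $\omega$.
\end{lemma}

\begin{proof}
We may assume $\delta<1$.
Let $n=\min(\lfloor e^z\rfloor,d^N)$.
Keeping the $n$ largest eigenvalues of $\rho$ and normalizing gives a state $\rho'$ within distance $\delta$ of $\rho$.
The eigenvalues of $\omega$ above $1/n\geq e^{-z}$ have total weight at most $v(\omega)/\Delta^2$.
Redistributing their excess gives a state $\omega'\leq\id/n$ within this distance of $\omega$.
Now $\rho'$ majorizes $\omega'$.
By Uhlmann's theorem~\cite[Thm.~12.13]{NC00}, $\omega'$ is therefore a mixture of unitary conjugates of $\rho'$.
\end{proof}

We call this operation \emph{loading} $\rho$ into $\omega$.

\section{OPTIMAL COOLING OF INDEPENDENT SITES}\label{sec:iid}

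Let $L_1$ be a generator on $\C^d$ and let $L_N$ be the sum of its copies on $N$ sites, with cooling time $T_N(\epsilon)$.
We assume that $L_1$ is \emph{coolable}, meaning that its Lindblad terms have a common eigenvector which is not a common left eigenvector.
By~\cite[Thm.~IV.1]{Malvetti24} there is then a Hamiltonian $H_1$ such that $\Psi_t=e^{-t(\iu\,\ad_{H_1}+L_1)}$ drives every state to a pure fixed point $\ketbra0$.

\begin{theorem}\label{thm:iid}
Let $L_1$ be coolable and let $\kappa_\infty=\sup_N\kappa(L_N)$.
Then $0<\kappa_\infty\leq g$, and for every fixed $\epsilon\in(0,1)$
$$
\lim_{N\to\infty}\frac{T_N(\epsilon)}{\log N}=\frac1{\kappa_\infty}.
$$
\end{theorem}
\smallskip

\begin{proof}
The entropy of $\Psi_t(\id/d)$ tends to zero, so $\kappa(L_1)>0$.
Theorem~\ref{thm:entropy} gives $\kappa_\infty\leq g$.
The lower bound on $T_N$ is~\eqref{eq:Tlow} with $\kappa=\kappa_\infty$.

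For the upper bound fix $0<\kappa<\kappa_\infty$.
There is a state $\sigma>0$ on some number $m$ of sites with $\cR_{\log}(\sigma)>\kappa S(\sigma)$.
Hence there are $\tau,\eta>0$ such that
$$
S(\Psi_\tau^{\otimes m}(\sigma))+2\eta\leq\mu S(\sigma),\qquad\mu=e^{-\kappa\tau}.
$$
Constants may now depend on these choices.
We always wait with $H_1$ acting on every site.
Put
$$
\omega_\ell=\sigma^{\otimes\ell}\otimes\ketbra0^{\otimes(N-m\ell)}.
$$

First wait for a constant time, until the entropy per site is below $S(\sigma)/(2m)$.
For large $N$ the state can then be loaded into $\omega_{\lfloor N/m\rfloor}$ with error $C/N$.

Waiting for time $\tau$ turns $\omega_\ell$ into a state of size $\ell(\mu S(\sigma)-\eta)$ with error $C/\ell$.
This state can be loaded into $\omega_{\lceil\mu\ell\rceil}$ with error $C/\ell$.
We repeat this round as long as $\ell>\ell_0$, where $\ell_0\geq2/(1-\mu)$.
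After $j$ rounds $\ell\leq\mu^jN+1/(1-\mu)$, so the rounds take time at most $\kappa^{-1}\log N+\tau$.
Each round multiplies $\ell$ by at most $(1+\mu)/2$, so their errors sum to at most $C/\ell_0$.
We choose $\ell_0$ to make this less than $\epsilon/3$.

Finally at most $m\ell_0$ sites differ from $\ketbra0$.
Waiting for a time independent of $N$ brings them within $\epsilon/3$ of the pure fixed point.
Thus $\limsup_NT_N(\epsilon)/\log N\leq1/\kappa$, and we let $\kappa\to\kappa_\infty$.
\end{proof}

The limit does not depend on $\epsilon$.
On the scale $\log N$ the optimal fidelity therefore jumps from $0$ to $1$.
We now evaluate $\kappa_\infty$ for two families which contain the qubit and qutrit systems solved in~\cite{Malvetti24}.

\subsection{Qubits}

\begin{corollary}\label{cor:qubit}
Let $L_1$ be any coolable qubit generator, let $\ket0$ be a common eigenvector as in the definition of coolability, and put $\gamma=\sum_k|\braket{0|V_k|1}|^2$.
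Then $\kappa_\infty=\gamma$.
Moreover there is $C=C(L_1)$ such that for all $N\geq2$ and $0<\epsilon\leq\frac12$,
$$
-2\log\log N-C\leq\gamma\,T_N(\epsilon)-\log(N/\epsilon)\leq0.
$$
The upper bound is achieved by a constant single-site Hamiltonian.
\end{corollary}

\begin{proof}
The $V_k$ are upper triangular and $\gamma>0$.
Mixing the $V_k$ by a unitary matrix does not change $L_1$.
So we may assume that only $V_1$ has a non-zero off-diagonal entry, of modulus $\sqrt\gamma$.
The numerical range of a triangular $2\times2$ matrix is an ellipse whose minor axis has length equal to the modulus of that entry.
Thus $g=\gamma$, and Corollary~\ref{cor:eps} gives the lower bound.

Subtracting multiples of $\id$ from the $V_k$ changes only the Hamiltonian, so we may arrange $V_k\ket0=0$.
The population of $\ket1$ then decays as $e^{-\gamma t}$.
The fidelity at time $t$ is $(1-e^{-\gamma t}/2)^N\geq1-Ne^{-\gamma t}$, which gives the upper bound.
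Theorem~\ref{thm:iid} now shows $\kappa_\infty=\gamma$.
\end{proof}

For the rank one system $V=\ketbrax01+\nu\ketbrax10$ with $0\leq\nu<1$ studied in~\cite{Malvetti24}, one finds $\gamma=(1-\nu)^2$.

\subsection{$\mathrm V$-systems}

\begin{proposition}\label{prop:V}
For the Lindblad terms $V_k=\sqrt{\gamma_k}\ketbrax0k$ with $\gamma_k>0$ and $k=1,\ldots,d-1$, it holds that $\kappa_\infty=\max_k\gamma_k$.
\end{proposition}

\begin{proof}
We normalize $\max_k\gamma_k=\gamma_1=1$.
Positive diagonal states approaching $(1-x)\ketbra0+x\ketbra1$, followed by $x\to0$, show that $\kappa(L_1)\geq1$.

The upper bound is a monogamy argument for the environment.
Let $Z=\sum_kV_k^*V_k\leq\id$.
For an integer $M$ let $\mathcal E$ be the channel with Kraus operators $(\id-Z/M)^{1/2}$ and $V_k/\sqrt M$, so that $\mathcal E=\mathrm{id}-L_1/M+O(M^{-2})$.
Consider the isometry
$$
(\id-Z)^{1/2}\otimes\ket{0\cdots0}+\frac1{\sqrt M}\sum_{i=1}^M\sum_kV_k\otimes\ket{k}_i
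$$
into the site and $M$ registers.
Here $\ket k_i$ has $k$ in register $i$ and $0$ in the others.
Using $ZV_k=0$ one checks that the channel to each single register is the complementary channel of $\mathcal E$.
Indeed, for $k,l\geq1$ both outputs have $(k,l)$ entry $\tr(V_k\rho V_l^*)/M$ and $(k,0)$ entry $\tr(V_k\rho)/\sqrt M$.

Purify an $N$-site state $\rho>0$ by a reference system $F$ and apply the isometry on every site.
Let $E_i$ consist of the $i$-th registers of all sites.
Then $S(F)=S(\rho)$ and $S(E_iF)=S(\mathcal E^{\otimes N}(\rho))$.
Strong subadditivity gives
$$
0\leq S(E_1\cdots E_MF)\leq S(\rho)-M\big(S(\rho)-S(\mathcal E^{\otimes N}(\rho))\big).
$$
Letting $M\to\infty$ yields $\cR_{\log}(\rho)\leq S(\rho)$.
\end{proof}

\begin{remark}
For one qutrit the optimal infidelity decays at the rate $(\gamma_1+\gamma_2)/2$, see~\cite[Sec.~VIII-A]{Malvetti24}.
Single-site Hamiltonians preserve product states, so the best site-by-site protocol needs time $(2+o(1))\log N/(\gamma_1+\gamma_2)$.
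For $\gamma_1<\gamma_2$, global control is thus faster by the factor $2\gamma_2/(\gamma_1+\gamma_2)>1$.
\end{remark}

\section{COOLING OF LATTICE SYSTEMS}\label{sec:lattice}

Now the sites form the torus $(\mathbb Z/n\mathbb Z)^D$ with the maximum metric, so that $N=n^D$.
We call $L$ \emph{uniformly coolable}, with parameters $q\in\mathbb N$ and $a>0$, if the following hold.
\begin{enumerate}[(i)]
\item Each $V_k$ has norm at most $1$, each support lies in a cube of side $q$, and each site lies in the supports of at most $q$ terms.
\item There is a unit vector $\psi$, the \emph{dark state}, with $V_k\psi=0$ for all $k$.
\item Each cube of side $q$ contains the support of an \emph{active} term, that is, one with $\|V_k^*\psi\|^2\geq a$.
\end{enumerate}
After subtracting multiples of $\id$, coolability says that~(ii) holds and that $V_k^*\psi\neq0$ for some $k$.
Condition~(iii) asks for this throughout the lattice.
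We assume no translation invariance, uniqueness of $\psi$, decay of correlations or spectral gap.
An example is stabilizer pumping for the toric code, $V_k=P_k(\id-G_k)/2$, where $P_k$ is a single-qubit Pauli operator anticommuting with the stabilizer $G_k$.

\begin{theorem}\label{thm:lattice}
Given $d,D,q,a$ there are $c,C>0$ with the following property.
For every $\epsilon\in(0,1)$ there is $N_0$ such that every uniformly coolable system with these parameters and $N\geq N_0$ satisfies
$$
c\log N\leq T(\epsilon)\leq C\log N.
$$
\end{theorem}
\smallskip

The lower bound is~\eqref{eq:Tlow} with $\kappa=4q^{D+1}\geq g$.
The rest of this section proves the upper bound.
Constants $c,C$ depend only on $d,D,q,a$.

\subsection{Locality of the free evolution}

We always wait with $H=0$ and write $\Phi_t=e^{-tL}$.
For a subfamily $\cF$ of the terms, $\Phi^\cF_t$ is the evolution generated by $\cF$ alone.
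For a set of sites $X$ let $X^m$ be its $m$-neighborhood.
Let $\cF(X,m)$ consist of the $k\in\cF$ with $\dist(A_k,X)\leq m$.
These terms act within $X^{m+q-1}$.

For $O$ supported on $X$ and $t\leq1$, the Lieb--Robinson bound~\cite[Thm.~1]{BK12} states that $\|\Gamma_{V_k}^*(\Phi_t^{\cF})^*(O)\|\leq Ce^{-\dist(A_k,X)/C}\|O\|$.
Duhamel's formula and summation over $k$ give
\begin{equation}\label{eq:LR}
\big\|\big(\Phi_t^\cF-\Phi_t^{\cF(X,m)}\big)^*(O)\big\|\leq C|X|e^{-m/C}\|O\|.
\end{equation}

\begin{lemma}\label{lem:dark}
Let $\rho$ be a state with $V_k\rho=0$ for all $k\in\cF$ whose support does not meet $X$.
Then for $t\leq1$,
$$
\big\|\Phi_t^\cF(\rho)-\Phi_t^{\cF(X,m)}(\rho)\big\|_1\leq C|X|e^{-m/C}.
$$
\end{lemma}

\begin{proof}
We may assume $m\geq q$.
Put $\cG=\cF(X,m)$ and $\rho_s=\Phi_s^\cG(\rho)$.
By Duhamel's formula the left side is at most $\int_0^t\sum_{k\in\cF\setminus\cG}\|\Gamma_{V_k}(\rho_s)\|_1\,ds$.
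Moreover $\|\Gamma_{V_k}(\rho_s)\|_1\leq2\sqrt{\tr(V_k^*V_k\rho_s)}$.
Let $j=\dist(A_k,X)>m$.
The terms of $\cG(A_k,j-q)$ do not meet $X$, so their evolution fixes $\rho$.
Also $V_k\rho=0$.
Thus~\eqref{eq:LR} gives $\tr(V_k^*V_k\rho_s)\leq Ce^{-j/C}$, and we sum over $k$.
\end{proof}

\begin{lemma}\label{lem:return}
There is $C_0$ with the following property.
If the unit vector $\phi$ is annihilated by all terms of $\cF$, and $k\in\cF$, then
$$
\braket{\phi|\Phi_t^\cF(V_k^*\phi\phi^*V_k)|\phi}\geq t\|V_k^*\phi\|^4-C_0t^2.
$$
\end{lemma}

\begin{proof}
At $t=0$ the left side vanishes, and its derivative is $\sum_{l\in\cF}|\braket{\phi|V_lV_k^*|\phi}|^2\geq\|V_k^*\phi\|^4$.
The map $\Gamma_{V_l}$ annihilates $O\phi\phi^*O'$ if $A_l$ avoids the supports of $O$ and $O'$.
So only boundedly many terms survive two applications of the generator, and the second derivative is bounded by a constant for all $t$.
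\end{proof}

From now on we fix $\tau\in(0,1]$ with $C_0\tau\leq a^2/2$.

\subsection{Blocks which lose entropy}

The next lemma places dilute excitations on a locally dark background.
An excitation of probability $x$ carries entropy about $\log(1/x)$, which is removed when it decays.
Its spreading costs only a bounded amount.

\begin{lemma}\label{lem:block}
There is an integer $R=R(d,D,q,a)$ such that, for large $n$, every cube $B$ of side $R$ carries a state $\sigma_B$ with the following property.
If $\omega$ has marginal $\sigma_B$ on $B$, then the marginal of $\Phi_\tau(\omega)$ on $B$ has entropy at most $S(\sigma_B)-3$.
\end{lemma}

\begin{proof}
Let $m=\lceil\log^2R\rceil$ and $0<x\leq\frac12$.
In this proof constants are independent of $x$ and $R$, and $o(\cdot)$ refers to $R\to\infty$.
Choose a set $I$ of at least $c(R/m)^D$ active terms such that the sets $A_k^{m+q}$ are disjoint and lie in $B$.
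Let $\cB$ be the family of all terms supported in $B$.
The marginal of $\psi$ on $B$ is a mixture of vectors annihilated by $\cB$.
By Jensen's inequality one of them, say $\phi$, satisfies
\begin{equation}\label{eq:jensen}
\textstyle\sum_{k\in I}a_k^2\geq a^2|I|,\qquad a_k=\|V_k^*\phi\|^2.
\end{equation}

\emph{The state.}
Let $\Pi_k$ be the projection onto $\ker V_k$ and put $Z_k=\Pi_kV_kV_k^*\Pi_k$.
Let $\mathcal E_k$ be the channel on $A_k$ with Kraus operators $\sqrt x\,V_k^*\Pi_k$ and $(\id-xZ_k)^{1/2}$.
We define $\sigma_B=(\prod_{k\in I}\mathcal E_k)(\phi\phi^*)$.
The first Kraus operator maps $\ker V_k$ into its orthocomplement and the second preserves $\ker V_k$.
So the $2^{|I|}$ branches are orthogonal, and $S(\sigma_B)$ is the Shannon entropy of their weights.
These weights are a mixture of product Bernoulli distributions with parameters $xz_k$, where $(z_k)$ is the outcome of measuring the commuting $Z_k$ in $\phi$.
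The mean of $z_k\in[0,1]$ is $a_k$, so concavity gives
\begin{equation}\label{eq:Sin}
\textstyle S(\sigma_B)\geq x\log(1/x)\sum_{k\in I}a_k.
\end{equation}

\emph{Reduction to one excitation.}
Put $\Phi^{(k)}=\Phi_\tau^{\cB(A_k,m)}$ and $\eta_k=\Phi^{(k)}\mathcal E_k(\phi\phi^*)$.
By Lemma~\ref{lem:dark}, the state $\Phi_\tau^\cB(\sigma_B)$ is within $CR^De^{-m/C}$ of $(\prod_k\Phi^{(k)}\mathcal E_k)(\phi\phi^*)$.
The channels in this product act on disjoint sets and the input is pure.
The output entropy is thus the joint entropy of their environments, which is at most $\sum_kS(\eta_k)$.
Fannes' inequality gives
\begin{equation}\label{eq:Sout}
\textstyle S(\Phi_\tau^\cB(\sigma_B))\leq\sum_{k\in I}S(\eta_k)+o(1).
\end{equation}

\emph{One excitation.}
Write $(\id-xZ_k)^{1/2}\phi=\phi+x\xi$, where $\|\xi\|\leq1$, and let $P=\id-\phi\phi^*$.
Since $\Phi^{(k)}$ fixes $\phi\phi^*$, each of its Kraus operators maps $\phi$ to a multiple of $\phi$.
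Therefore
$$
P\eta_kP=xP\,\Phi^{(k)}(\zeta)P,\qquad\zeta=V_k^*\phi\phi^*V_k+x\xi\xi^*.
$$
Lemma~\ref{lem:return} now gives
\begin{equation}\label{eq:weight}
\tr(P\eta_k)\leq x\big(a_k-\tau a_k^2+\tfrac12\tau a^2+x\big).
\end{equation}
Let $G_{-1}=\C\phi$.
For $0\leq j\leq m$ let $G_j$ be the space of vectors $O\phi$ with $O$ supported on $A_k^{j+q}$, and let $P_j$ project onto $G_j\ominus G_{j-1}$.
Then $\log\dim G_j\leq C(j+1)^D$, and $\eta_k$ is supported in $G_m$.
Since $\Phi_\tau^{\cB(A_k,j)}(\zeta)$ is supported in $G_j$, Lemma~\ref{lem:dark} applied to $\zeta$ shows that $\tr(P_j\eta_k)\leq Cxe^{-j/C}$.
Omitting any $P_j$ which vanish, put
$$
\textstyle\varrho=(1-x)\phi\phi^*+x\sum_j2^{-j-1}P_j/\tr P_j.
$$
As $\tr\varrho\leq1$, we obtain
\begin{equation}\label{eq:Seta}
S(\eta_k)\leq-\tr(\eta_k\log\varrho)\leq\tr(P\eta_k)\log(1/x)+Cx.
\end{equation}
By~\eqref{eq:jensen}--\eqref{eq:Seta}, the difference $S(\sigma_B)-S(\Phi_\tau^\cB(\sigma_B))$ is at least
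$$
x|I|\big[(\tfrac12\tau a^2-x)\log(1/x)-C\big]-o(1).
$$
We fix $x$ so small that the bracket is at least $1$.

\emph{The boundary.}
Let $B^\circ$ consist of the sites at distance more than $m+q$ from the complement of $B$.
By~\eqref{eq:LR}, the marginals of $\Phi_\tau(\omega)$ and $\Phi_\tau^\cB(\sigma_B)$ on $B^\circ$ differ by at most $CR^De^{-m/C}$.
Their entropies on $B$ thus differ by at most $2|B\setminus B^\circ|\log d+o(1)$.
This is $O(mR^{D-1})=o(|I|)$, so the claim holds for large $R$.
\end{proof}

\subsection{The protocol}

Fix $R$ and tile a cube of side $R\lfloor n/R\rfloor$ with $M=\lfloor n/R\rfloor^D$ blocks of side $R$.
Number them so that for every $i$ the first $i^D$ blocks form a cube in a fixed corner.
Let $X_\ell$ be the union of the first $\ell$ blocks.
For $1\leq j\leq\ell^{1/D}$, at most $Cj\ell^{1-1/D}$ sites lie within distance $j$ of both $X_\ell$ and its complement.

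We define two states which equal $\bigotimes_B\sigma_B$ on $X_\ell$.
In $\omega_\ell^{\rm hot}$ this is tensored with the maximally mixed state on the complement.
In $\omega_\ell^{\rm cold}$ it is tensored with a pure state $\chi_\ell$ in the range of the marginal of $\psi$ on the complement.
Every term not meeting $X_\ell$ annihilates $\chi_\ell$.
Both states satisfy $v(\omega)\leq C\ell$.

\begin{lemma}\label{lem:round}
Let $\omega$ be $\omega_\ell^{\rm hot}$ or $\omega_\ell^{\rm cold}$.
Then $\Phi_\tau(\omega)$ has size $S(\omega)-\ell$ with error $C\ell^{-1/(2D)}$.
\end{lemma}

\begin{proof}
We may assume that $\ell$ is large, and we put $j=\lceil\ell^{1/(2D)}\rceil$.
For a block $B\subseteq X_\ell$ let $\varrho_B$ be the marginal of $\Phi_\tau(\omega)$, and set
$$
E_B=-\log\tfrac12\big(\varrho_B+d^{-R^D}\id\big),\qquad\textstyle E=\sum_BE_B.
$$
Then $\|E_B\|\leq C$, and $\tr e^{-E}=1$ on $X_\ell$.
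By Lemma~\ref{lem:block}, the mean of $E$ in $\Phi_\tau(\omega)$ is at most $\sum_BS(\sigma_B)-(3-\log2)\ell$.

Suppose that $B$ is farther than $3j$ both from $B'$ and from the complement of $X_\ell$.
Keep only the terms within distance $j$ of $B\cup B'$.
Then $E_B$ and $E_{B'}$ evolve separately, into two regions between which $\omega$ is a product state.
By~\eqref{eq:LR} their true covariance is at most $Ce^{-j/C}$.
The remaining pairs $(B,B')$ make up a fraction at most $C\ell^{-1/(2D)}$ of all pairs.
So $E$ has variance at most $C\ell^{2-1/(2D)}$.
By Chebyshev's inequality, the marginal on $X_\ell$ has size $\sum_BS(\sigma_B)-2\ell$ with error $C\ell^{-1/(2D)}$.

In the hot case we tensor the corresponding projection with the identity on the complement.
In the cold case we tensor it with the projection onto the space of vectors $O\chi_\ell$ with $O$ supported on $X_\ell^{j+q}\setminus X_\ell$.
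By Lemma~\ref{lem:dark} this adds an error of at most $C\ell e^{-j/C}$.
The logarithm of the dimension of that space is at most $Cj\ell^{1-1/D}\leq\ell$.
\end{proof}

We can now complete the proof of Theorem~\ref{thm:lattice}.
The protocol has three stages and uses a large integer $\ell_0$, chosen below in terms of $\epsilon$.

\subsubsection{Leaving the maximally mixed state}

Let $W=-L(\id)=\sum_k[V_k,V_k^*]$.
Then $\|W\|\geq\braket{\psi|W|\psi}\geq cN$.
Also $W$ is a linear combination of at most $CN$ tensor products of Weyl operators, which are orthonormal for the normalized trace.
The Cauchy--Schwarz inequality therefore gives $\tr W^2/d^N\geq cN$.

The mean of $W$ in $\Phi_t(\id/d^N)$ vanishes at $t=0$ and has derivative $\tr W^2/d^N$ there.
Its second derivative is bounded by $\|(L^*)^2(W)\|\leq CN$.
So the mean is at least $c_1N$ at some time $t_1\leq1$, with constants $c_1,t_1>0$.
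At both times the variance of $W$ is at most $CN$, since the initial state is a product and~\eqref{eq:LR} makes covariances decay exponentially.
The spectral projection of $W$ for $[c_1N/2,\infty)$ thus has rank at most $Cd^N/N$, and weight at least $1-C/N$ at time $t_1$.

The state now has size $N\log d-\log N+C$ with error $C/N$.
On the other hand $S(\omega_{\ell_0}^{\rm hot})\geq N\log d-C\ell_0$.
For large $N$, Lemma~\ref{lem:load} loads the state into $\omega_{\ell_0}^{\rm hot}$ with error less than $\epsilon/4$.

\subsubsection{Removing the bulk of the entropy}

Consider the list
$$
\omega_1^{\rm hot},\ldots,\omega_M^{\rm hot},\,\omega_M^{\rm cold},\ldots,\omega_1^{\rm cold}.
$$
The entropies of neighboring entries differ by at most $s_0=R^D\log d$, and we may assume $s_0\geq1$.
The only exception is the middle pair, where the difference is $O(M^{1-1/D})$.

Starting from an entry $\omega$ with index $\ell\geq\ell_0$, wait for time $\tau$.
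Then load the state into the entry $\lfloor\ell/(4s_0)\rfloor$ places to the right.
The middle can only be crossed if $\ell\geq M/2$.
So for large $N$ the new entry has entropy at least $S(\omega)-\ell/2$, and its index is at most $2\ell$.
By Lemmas~\ref{lem:round} and~\ref{lem:load} this round has error at most $C\ell^{-1/(2D)}$.

The index grows geometrically in the hot half and shrinks geometrically in the cold half.
After at most $C\log N$ rounds we reach a cold entry with index below $\ell_0$.
The errors sum to at most $C\ell_0^{-1/(2D)}$, and we choose $\ell_0\geq4s_0$ so that this is less than $\epsilon/4$.
The entry reached has rank at most $e^{s_0\ell_0}$.

\subsubsection{Removing the last excitations}

Suppose that the state is $(1-p)\psi\psi^*+p\rho'$, where $\rho'$ has rank at most $h$ and is supported orthogonally to $\psi$.
After one unitary this holds with $p=1$.
Choose $h$ active terms with disjoint supports.
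The vectors $V_k^*\psi$ are orthogonal to $\psi$.
They are also mutually orthogonal, since $V_kV_l^*\psi=V_l^*V_k\psi=0$ for $k\neq l$.
Keeping $\psi$ fixed, rotate the eigenvectors of $\rho'$ onto the normalized $V_k^*\psi$.
Then wait for time $\tau$, and apply $\id-2\psi\psi^*$ with probability $\frac12$.

By Lemma~\ref{lem:dark}, at the price of an error $Ce^{-j/C}$ we may evolve the $k$-th eigenvector using only the terms within distance $j$ of $A_k$.
The result has the same form as before, with $h$ multiplied by at most $e^{C(j+1)^D}$.
By Lemma~\ref{lem:return}, $p$ is multiplied by at most $1-\tau a/2$.

Choose $J$ with $(1-\tau a/2)^J<\epsilon/4$, then $j$ with $JCe^{-j/C}<\epsilon/4$, and perform $J$ such rounds.
All ranks are bounded independently of $N$, so for large $N$ there are enough active terms with disjoint supports.

The final fidelity with $\psi$ exceeds $1-\epsilon$.
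The total time is at most $1+C\log N+J$, and $J$ does not depend on $N$.
This proves Theorem~\ref{thm:lattice}.

\section{CONCLUSION}

Bounded local dissipation limits the relative rate at which entropy can be removed, however strong and non-local the Hamiltonian is.
This forces a cooling time of order at least $\log N$.
For copies of a coolable system the entropy decay rate is the only obstruction to leading order, and for uniformly coolable lattice systems the order $\log N$ is attained.

Several questions remain.
We evaluated the regularized rate $\kappa_\infty$ only for qubits and $\mathrm V$-systems, and we do not know whether entangled states can make it larger than $\kappa(L_1)$.
For interacting systems the leading constant is not determined.
The lower bounds hold for any restricted set of Hamiltonian controls, but they do not cover global feedback based on measurement records.
The collective protocols use unrestricted unitaries, and it would be useful to know how much of their advantage survives with circuits of small depth.

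\end{document}
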